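\documentclass[10pt,letterpaper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.4cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{rem}{Remark}[section]
\def\RR{\mathbb{R}}
\def\ZZ{\mathbb{Z}}
\def\GG{\mathbb{G}}
\def\U{\mathcal{U}}
\def\G{\mathcal{G}}
\def\x{\mathbf{x}}
\def\y{\mathbf{y}}
\def\z{\mathbf{z}}
\def\kk{\mathbf{k}}
\def\hx{\widehat{\mathbf{x}}}

\begin{document}
\title{A short proof of the Chui--Mhaskar theorem on super-resolution recovery and real exponential-sum separation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Chui and Mhaskar showed that the number, centers and coefficients of a perturbed sum of Gaussians on $\RR^q$ can be recovered by applying one linear operator and thresholding. We give a short proof that uses only two facts about Hermite functions: orthonormality and Mehler's formula. The kernel behind the method is written as a function of two scalar variables with uniformly bounded derivatives, and the estimates then follow by calculus. One term of the error bound for the coefficients, originally stated as $O(n^{-q-1})$, comes out as $O(n^{-6})$. This is an improvement for $q\le4$. For $q\ge5$ we show that the original term is incorrect and that the order $n^{-6}$ is best possible.
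\end{abstract}

\section{Introduction}\label{intsect}

An optical instrument never shows a point of light as a point. Diffraction spreads it into a spot, and the spots of nearby sources merge. Chui and Mhaskar \cite{CM} model each spot by a Gaussian. After a change of scale, the image of sources at $\x_1,\dots,\x_L\in\RR^q$ is then
\begin{equation}\label{model}
\sum_{\ell=1}^L a_\ell\exp(-|\x-\x_\ell|^2),
\end{equation}
and the super-resolution problem is to find $L$, the $\x_\ell$ and the $a_\ell$. Multiplication by $\exp(|\x|^2)$ turns \eqref{model} into a real exponential sum, so separating such sums is the same problem. The main theorem of \cite{CM} solves both. A linear operator replaces each Gaussian by a Hermite kernel $\Phi_n(\x,\x_\ell)$ of width about $1/n$, and the sources are read off from the peaks.

The difficulty lies in estimating $\Phi_n$. For this, \cite{CM} refers to the companion paper \cite{CM2}, where four properties of the kernel are treated by four different tools. Decay off the diagonal comes from real-time heat kernel bounds and a Tauberian theorem of Mhaskar \cite{Mh}. The lower bound on the diagonal comes from estimates for Christoffel functions. The variation along the diagonal is handled by the Christoffel--Darboux formula and the Askey--Wainger bounds, and the shape of the peak by a weighted Bernstein inequality. Later work such as \cite{MCC} quotes the decay estimate from \cite{CM2}. Earlier proofs of the decay are due to Epperson \cite{Ep}, Dziuba\'nski \cite{Dz}, and Petrushev and Xu \cite{PX}.

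We replace all four tools by one formula. Fourier inversion writes $\Phi_n$ as an integral of Mehler kernels at complex times. That device is standard for proving decay of spectral multiplier kernels; see \cite{DOS} and \cite[Section~3.1]{CKP}. Our observation is that here it gives
\[
\Phi_n(\x,\y)=F_n\left(\frac{|\x+\y|^2}{4n^2},\frac{n^2|\x-\y|^2}{4}\right),
\]
where the derivatives of $F_n$ are bounded independently of $n$. All that is needed near the diagonal then follows from the signs of two Gamma integrals and the mean value theorem. The passage from Gaussians to $\Phi_n$ (Lemma~\ref{transferlemma}) and the thresholding argument are those of \cite{CM,CM2}. They are short, and we include them in full.

The results are stated in Section~\ref{mainsect}, where Remark~\ref{comparerem} compares them with \cite{CM}. Section~\ref{backsect} recalls Mehler's formula and states the kernel estimates. Section~\ref{pfsect} contains all proofs, and Section~\ref{applsect} returns to the two recovery problems.

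\section{Main results}\label{mainsect}

Let $\x_1,\dots,\x_L\in\RR^q$ be distinct, let $a_1,\dots,a_L$ be nonzero, and let $\tau_c$ be a Borel measure of finite total variation, representing a perturbation. Put $\tau=\sum_\ell a_\ell\delta_{\x_\ell}+\tau_c$. The data and the noise are
\[
\GG(\x)=\int_{\RR^q}e^{-|\x-\y|^2}d\tau(\y),\qquad \mathcal{E}(\x)=\int_{\RR^q}e^{-|\x-\y|^2}d\tau_c(\y).
\]
We write
\[
M=\sum_\ell|a_\ell|,\qquad \mu=\min_\ell|a_\ell|,\qquad \eta=\min_{j\ne\ell}|\x_j-\x_\ell|,\qquad R=1+\max_\ell|\x_\ell|,
\]
with $\eta=\infty$ if $L=1$.

\subsection{The recovery operator}

Let $\psi_\kk$, $\kk\in\ZZ_+^q$, be the orthonormal Hermite functions. Fix an integer $S>q$ and a non-increasing $C^\infty$ function $H:[0,\infty)\to[0,1]$ that equals $1$ on $[0,1/2]$ and $0$ on $[1,\infty)$. For $n\ge1$, the kernels and the operator of \cite{CM} are
\begin{align*}
\Phi_n(\x,\y)&=n^{-q}\sum_{\kk}H\Big(\frac{\sqrt{|\kk|_1}}{n}\Big)\psi_\kk(\x)\psi_\kk(\y),\\
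\Phi_n^*(\x,\z)&=\Big(\frac{2}{\pi n^2}\Big)^{q/2}\sum_{\kk}H\Big(\frac{\sqrt{|\kk|_1}}{n}\Big)3^{|\kk|_1/2}\psi_\kk(\x)\psi_\kk(2\z/\sqrt3),\\
\U_n(f)(\x)&=\int_{\RR^q}f(\z)\Phi_n^*(\x,\z)e^{-|\z|^2/3}d\z .
\end{align*}
The letter $c$ denotes positive constants that depend only on $H,q,S$ and may change from line to line. The constants $A_1,A_2,A_3,C,\alpha,n_0$ are those of Lemma~\ref{kernlemma}. Set
\[
E_n=\U_n(\mathcal{E}),\qquad
\gamma=\max\Big(1,\Big(\frac{8A_1M}{A_2\mu}\Big)^{1/S}\Big),\qquad
\G_n=\{\x\in\RR^q:|\U_n(\GG)(\x)|\ge A_2\mu/2\}.
\]

\begin{theorem}\label{maintheo}
Let $n\ge\max(n_0,4\gamma/\eta,R/C)$, and suppose that
\begin{equation}\label{noise}
|E_n(\x)|\le A_2\mu/8,\qquad \x\in\RR^q.
\end{equation}
\begin{enumerate}
\item[\rm(a)] The set $\G_n$ splits into compact sets $\G_{n,1},\dots,\G_{n,L}$ such that
\begin{enumerate}
\item[\rm(i)] $\x_\ell\in\G_{n,\ell}$;
\item[\rm(ii)] $\operatorname{diam}(\G_{n,\ell})\le2\gamma/n\le\eta/2$;
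\item[\rm(iii)] $\operatorname{dist}(\G_{n,\ell},\G_{n,j})\ge\eta/2$ for $j\ne\ell$.
\end{enumerate}
\item[\rm(b)] Let $N\ge\max(1,2\gamma/\alpha)n$ also satisfy \eqref{noise}, so that the sets $\G_{N,\ell}$ are defined. If $\hx_\ell$ maximizes $|\U_n(\GG)|$ on $\G_{N,\ell}$, then
\begin{equation}\label{center}
|\hx_\ell-\x_\ell|\le2\gamma/N\le\alpha/n
\end{equation}
and
\begin{equation}\label{amplitude}
|\U_n(\GG)(\hx_\ell)-a_\ell\Phi_n(\hx_\ell,\hx_\ell)|\le5\varepsilon,
\end{equation}
where
\begin{equation}\label{eps}
\varepsilon=\max(|E_n(\x_\ell)|,|E_n(\hx_\ell)|)+\frac{2^SA_1M}{(n\eta)^S}+\frac{A_3MR^2}{n^6}.
\end{equation}
In particular, $\varepsilon\le A_2\mu/4$ when $n$ is large.
\end{enumerate}
\end{theorem}

For $q\ge3$, the last term of \eqref{eps} has the right order.

\begin{prop}\label{sharpprop}
Let $q\ge3$ and $\tau_c=0$, and let $N=N(n)\le n^2$ be as in Theorem~\ref{maintheo}(b). Then
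\[
\liminf_{n\to\infty}\,n^6\,|\U_n(\GG)(\hx_\ell)-a_\ell\Phi_n(\hx_\ell,\hx_\ell)|\ge c|a_\ell||\x_\ell|^2 .
\]
\end{prop}

\begin{rem}\label{comparerem}
Theorem~\ref{maintheo} is \cite[Theorem~2.1]{CM}, in which the noise condition at $N$ is implicit in the use of $\G_{N,\ell}$. Our proof needs $A_1$ only to satisfy \eqref{decay}, and $A_2$ only to be a lower bound for the kernels at the points $(\x_\ell,\x_\ell)$. The values of these two constants in \cite{CM} therefore serve equally well.

The one difference is the last term of $\varepsilon$, which in \cite{CM} is $2MC_1\gamma n^{-q-1}$ with $C_1$ independent of $\tau$. If $q\le4$, our term is smaller for large $n$, whatever $C_1>0$ is, so we obtain the statement as printed. If $q\ge5$, that statement is false, by Proposition~\ref{sharpprop} with $N=n^2$. Indeed, for $q\ge6$ and $\tau_c=0$ it would give an error $O(n^{-7})$. For $q=5$ it would give an error $O(n^{-6})$ with a constant that is unchanged when all the $\x_\ell$ are translated far from the origin.
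\end{rem}

\subsection{Discretization}

Let $\U_n(\nu;f)$ be defined like $\U_n(f)$, with $d\nu(\z)$ in place of $d\z$. Consider signed measures $\nu_n$ of total variation $O(n^q)$ such that
\begin{equation}\label{quad}
\int_{\RR^q}P(\z)e^{-4|\z|^2/3}d\nu_n(\z)=\int_{\RR^q}P(\z)e^{-4|\z|^2/3}d\z
\end{equation}
for all polynomials $P$ of total degree less than $4n^2$. This is the form in which the quadrature hypothesis is used in the proof of \cite[Theorem~2.2]{CM}, and our argument covers that theorem too. The construction of such measures on scattered points \cite[Theorem~2.3]{CM} is a separate question, which we do not revisit.

\begin{theorem}\label{disctheo}
Replace $A_2\mu/8$ by $A_2\mu/16$ in \eqref{noise}. Then, for large $n$, Theorem~\ref{maintheo} holds with $\U_n(\nu_n;\GG)$ and $\U_N(\nu_N;\GG)$ in place of $\U_n(\GG)$ and $\U_N(\GG)$. In \eqref{eps}, $E_n$ now includes the discretization error, which is $O(n^q3^{-n^2/2})$ uniformly on $\RR^q$.
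\end{theorem}

\section{Background}\label{backsect}

The functions $\psi_\kk$ are real and orthonormal in $L^2(\RR^q)$, and $\psi_\kk(\x)e^{|\x|^2/2}$ is a polynomial of degree $|\kk|_1$. Mehler's formula \cite[(6.1.13)]{AAR}, multiplied over the coordinates, reads
\begin{equation}\label{mehler}
\sum_\kk r^{|\kk|_1}\psi_\kk(\x)\psi_\kk(\y)=\big(\pi(1-r^2)\big)^{-q/2}\exp\Big(-\frac{1-r}{1+r}\,\frac{|\x+\y|^2}{4}-\frac{1+r}{1-r}\,\frac{|\x-\y|^2}{4}\Big)
\end{equation}
for $0<r<1$. Its diagonal case and the Cauchy--Schwarz inequality give
\begin{equation}\label{absconv}
\sum_\kk r^{|\kk|_1}|\psi_\kk(\x)\psi_\kk(\y)|\le\big(\pi(1-r^2)\big)^{-q/2},\qquad 0<r<1.
\end{equation}
Both sides of \eqref{mehler} are thus analytic in the disc $|r|<1$, with the principal branch of the power, and the formula holds throughout the disc.

From these facts we shall derive the following estimates. The bound \eqref{decay} and a diagonal lower bound appear in \cite[Lemma~4.1]{CM2}. The inequality \eqref{peak} takes the place of parts (c) and (d) of that lemma.

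\begin{lemma}\label{kernlemma}
There are positive constants $A_1,A_2,A_3,C$, $\alpha\le1$ and $n_0\ge1$, depending only on $H,q,S$, with the following properties.
\begin{enumerate}
\item[\rm(a)] For $n\ge1$ and $\x,\y\in\RR^q$,
\begin{equation}\label{decay}
|\Phi_n(\x,\y)|\le\frac{A_1}{\max(1,(n|\x-\y|)^S)}.
\end{equation}
\item[\rm(b)] If $n\ge n_0$, $|\x|,|\y|\le\rho\le Cn$ and $|\x-\y|\le\alpha/n$, then $\Phi_n(\x,\y)\ge A_2$ and
\begin{equation}\label{peak}
|\Phi_n(\x,\x)-\Phi_n(\x,\y)|\le2\big(\Phi_n(\y,\y)-\Phi_n(\x,\y)\big)+A_3\rho^2n^{-6}.
\end{equation}
\end{enumerate}
\end{lemma}

\section{Proofs}\label{pfsect}

We begin with the representation announced in the introduction.

\begin{lemma}\label{Flemma}
For each $n\ge1$ there is a real $C^2$ function $F_n$ on $[0,\infty)^2$ such that
\begin{equation}\label{rep}
\Phi_n(\x,\y)=F_n(u,v),\qquad u=\frac{|\x+\y|^2}{4n^2},\quad v=\frac{n^2|\x-\y|^2}{4}.
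\end{equation}
The function $F_n$ and its partial derivatives of order at most $2$ are bounded in modulus by $c(1+v)^{-S/2}$. As $n\to\infty$, both $F_n(0,0)$ and $-\partial_vF_n(0,0)$ tend to positive limits.
\end{lemma}

\begin{proof}
Since $H$ is constant near $0$, the function $e^tH(\sqrt t)$, $t\ge0$, extends to a compactly supported $C^\infty$ function on $\RR$. By Fourier inversion there is a Schwartz function $g$ with
\begin{equation}\label{inversion}
H(\sqrt t)=\int_\RR g(s)e^{-wt}ds,\qquad t\ge0,\quad w=1+is.
\end{equation}
Insert this, with $t=|\kk|_1/n^2$, in the definition of $\Phi_n$. By \eqref{absconv} we may sum under the integral, using \eqref{mehler} with $r=e^{-w/n^2}$. This gives \eqref{rep} with
\begin{equation}\label{Fdef}
F_n(u,v)=\int_\RR g(s)\,m\,e^{-u/p-vp}\,ds,\qquad m=\big(\pi n^2(1-r^2)\big)^{-q/2},\quad p=\frac{1+r}{n^2(1-r)}.
\end{equation}
Every $(u,v)\in[0,\infty)^2$ arises from some pair $\x,\y$, so $F_n$ is real.

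From $1/(2n^2)\le1-|r|\le|1-r|\le|w|/n^2$ we get
\[
|m|\le1,\qquad |p|\le4,\qquad \operatorname{Re}p=\frac{1-|r|^2}{n^2|1-r|^2}\ge\frac1{2|w|^2}.
\]
Hence $\operatorname{Re}(1/p)>0$, $|1/p|\le2|w|^2$, and
\[
|m\,e^{-u/p-vp}|\le e^{-v/(2|w|^2)}\le c|w|^S(1+v)^{-S/2}.
\]
Each differentiation in $u$ or $v$ costs a factor of at most $4|w|^2$. Since $g$ decays faster than any power of $|w|$, the stated bounds follow.

For fixed $s$ we have $m\to(2\pi w)^{-q/2}$ and $p\to2/w$ as $n\to\infty$. For $\beta>0$, the identity $\Gamma(\beta)w^{-\beta}=\int_0^\infty t^{\beta-1}e^{-wt}dt$ and \eqref{inversion} show that
\[
J(\beta):=(2\pi)^{-q/2}\int_\RR g(s)w^{-\beta}ds=\frac{(2\pi)^{-q/2}}{\Gamma(\beta)}\int_0^\infty t^{\beta-1}H(\sqrt t)\,dt>0.
\]
By dominated convergence, $F_n(0,0)\to J(q/2)$ and $-\partial_vF_n(0,0)\to2J(q/2+1)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{kernlemma}]
Part (a) is the bound on $F_n$ itself. Next, $F_n$ and $\partial_vF_n$ are Lipschitz uniformly in $n$. The two limits therefore give $A_2>0$, $C\in(0,1/2]$ and $n_0\ge1$ such that
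\[
F_n\ge A_2,\qquad -\partial_vF_n\ge A_2\qquad\text{on }[0,C^2]^2,\quad n\ge n_0.
\]
Take $\alpha=2C$. For $\x,\y$ as in (b), the point $(u,v)$ lies in this square, so $\Phi_n(\x,\y)\ge A_2$. With $\z=(\x+\y)/2$ and $d=|\x-\y|$, we also have
\[
\Delta:=\Phi_n(\z,\z)-\Phi_n(\x,\y)=F_n(u,0)-F_n(u,v)\ge A_2n^2d^2/4 .
\]
Both $|\x|^2$ and $|\y|^2$ are within $\rho d$ of $|\z|^2$. As $\partial_uF_n$ is bounded, both $\Phi_n(\x,\x)$ and $\Phi_n(\y,\y)$ are within $\theta=c\rho d/n^2$ of $\Phi_n(\z,\z)$. Thus
\[
|\Phi_n(\x,\x)-\Phi_n(\x,\y)|-2\big(\Phi_n(\y,\y)-\Phi_n(\x,\y)\big)\le(\Delta+\theta)-2(\Delta-\theta)\le\frac{3c\rho d}{n^2}-\frac{A_2n^2d^2}{4}.
\]
The maximum of the right side over $d$ is $9c^2\rho^2/(A_2n^6)$, which proves \eqref{peak}.
\end{proof}

The next lemma is the link between the data and $\Phi_n$ found in \cite[Lemma~4.1]{CM}.

\begin{lemma}\label{transferlemma}
For $n\ge1$ and $\x\in\RR^q$,
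\begin{equation}\label{transfer}
\U_n(\GG)(\x)=\sum_{\ell=1}^La_\ell\Phi_n(\x,\x_\ell)+E_n(\x).
\end{equation}
\end{lemma}

\begin{proof}
Formula \eqref{mehler} with $r=1/\sqrt3$ says that
\begin{equation}\label{special}
e^{-|\y-\z|^2}e^{-|\z|^2/3}=(2\pi/3)^{q/2}\sum_\kk3^{-|\kk|_1/2}\psi_\kk(\y)\psi_\kk(2\z/\sqrt3).
\end{equation}
The functions $\psi_\kk(2\z/\sqrt3)$ are orthogonal with squared norm $(3/4)^{q/2}$, and the series converges in $L^2(d\z)$ by \eqref{absconv}. Integrating against $\Phi_n^*(\x,\z)$ shows that $\U_n$ maps $e^{-|\y-\cdot|^2}$ to $\Phi_n(\cdot,\y)$. Now use linearity.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{maintheo}]
Write $T=\U_n(\GG)$, a continuous function.

(a) Let $\G_{n,\ell}=\{\x\in\G_n:|\x-\x_\ell|\le\gamma/n\}$. These sets are compact, and they satisfy (ii) and (iii) because $\gamma/n\le\eta/4$. By \eqref{decay}, the terms of \eqref{transfer} whose centers are at distance at least $\gamma/n$ from $\x$ contribute at most $A_1M\gamma^{-S}\le A_2\mu/8$ in total. So $|T(\x)|\le A_2\mu/4$ if no center is within $\gamma/n$ of $\x$, and the sets $\G_{n,\ell}$ cover $\G_n$. Likewise $|T(\x_\ell)|\ge|a_\ell|\Phi_n(\x_\ell,\x_\ell)-A_2\mu/4\ge3A_2\mu/4$, which is (i).

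(b) Part (a) at $N$ gives \eqref{center}. Put $\x=\hx_\ell$ and $\y=\x_\ell$; then Lemma~\ref{kernlemma}(b) applies with $\rho=R$. Let $\delta$ be the sum of the first two terms of \eqref{eps}. Both points are at distance at least $\eta/2$ from the other centers, so \eqref{transfer} and \eqref{decay} give
\[
|T(\x)-a_\ell\Phi_n(\x,\y)|\le\delta,\qquad |T(\y)-a_\ell\Phi_n(\y,\y)|\le\delta .
\]
Since $|T(\y)|\le|T(\x)|$ and $\Phi_n(\x,\y)>0$, it follows that $|a_\ell|\big(\Phi_n(\y,\y)-\Phi_n(\x,\y)\big)\le2\delta$. By \eqref{peak},
\[
|T(\x)-a_\ell\Phi_n(\x,\x)|\le\delta+|a_\ell||\Phi_n(\x,\x)-\Phi_n(\x,\y)|\le5\delta+A_3MR^2n^{-6}\le5\varepsilon.\qedhere
\]
\end{proof}

This completes the proof of the main theorem. We turn to the two supplementary statements.

\begin{proof}[Proof of Theorem~\ref{disctheo}]
Integrate \eqref{special} against $\Phi_n^*(\x,\z)\,d\nu_n(\z)$. By \eqref{quad}, the terms with $|\kk|_1<3n^2$ give exactly $\Phi_n(\x,\y)$. In the remaining terms $3^{-|\kk|_1/2}\le3^{-n^2}3^{-|\kk|_1/6}$, so by \eqref{absconv} this tail of \eqref{special} is at most $c3^{-n^2}$ in modulus. Also $|\Phi_n^*|\le c3^{n^2/2}$, by \eqref{absconv} with $r=e^{-1/n^2}$. Integration with respect to $d\tau(\y)$ now gives
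\[
\sup_{\x}|\U_n(\nu_n;\GG)(\x)-\U_n(\GG)(\x)|=O(n^q3^{-n^2/2}).
\]
For large $n$ this is at most $A_2\mu/16$. Once the difference is absorbed into $E_n$, both \eqref{transfer} and \eqref{noise} hold for the discretized operator, and similarly at $N$. The preceding proof then applies unchanged.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{sharpprop}]
Since $q\ge3$, the numbers $b_1=J(q/2-1)/2$ and $b_2=2J(q/2+1)$ are positive. Dominated convergence in \eqref{Fdef} shows that $\nabla F_n(u,v)\to-(b_1,b_2)$ as $n\to\infty$ and $(u,v)\to(0,0)$. Put $\y=\x_\ell$, $t=b_1/b_2$ and $\y'=(1-2tn^{-4})\y$. Passing from $(\y,\y)$ to $(\y',\y)$ changes $u$ by $-(2t+o(1))|\y|^2n^{-6}$ and $v$ by $t^2|\y|^2n^{-6}$. Hence
\begin{equation}\label{offpeak}
\Phi_n(\y',\y)-\Phi_n(\y,\y)=(b_1^2/b_2+o(1))|\y|^2n^{-6}.
\end{equation}
Because \eqref{decay} is available for every $S$, we have $\U_n(\GG)=a_\ell\Phi_n(\cdot,\y)+O(n^{-7})$ within distance $\eta/2$ of $\y$, and the same at $N$. Since $N|\y'-\y|\to0$, Lemma~\ref{Flemma} gives $\Phi_N(\y',\y)=\Phi_N(\y,\y)+o(1)$. So $\y'\in\G_{N,\ell}$ for large $n$. The maximizing point $\x=\hx_\ell$, at which $\Phi_n(\x,\y)>0$, therefore satisfies $\Phi_n(\x,\y)\ge\Phi_n(\y',\y)-O(n^{-7})$. Finally, $H\ge0$ makes the kernel positive semidefinite, so
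\[
\Phi_n(\x,\x)-\Phi_n(\x,\y)\ge\Phi_n(\x,\y)-\Phi_n(\y,\y)\ge(b_1^2/b_2)|\y|^2n^{-6}-o(n^{-6}).
\]
As $\U_n(\GG)(\x)=a_\ell\Phi_n(\x,\y)+O(n^{-7})$, the proposition follows.
\end{proof}

\begin{rem}
This computation locates the source of the discrepancy in Remark~\ref{comparerem}. Parts (c) and (d) of \cite[Lemma~4.1]{CM2} assert that $\Phi_n(\y,\y)$ has Lipschitz constant $O(n^{-q})$, and that $\Phi_n(\x,\y)\le\Phi_n(\y,\y)$ for $\x$ near $\y$. For $q\ge3$ the first assertion fails because $\Phi_n(\mathbf{0},\mathbf{0})-\Phi_n(\y,\y)=(b_1+o(1))|\y|^2n^{-2}$, and the second fails by \eqref{offpeak}.
\end{rem}

\section{Applications}\label{applsect}

For a blurred image of the form \eqref{model}, Theorem~\ref{maintheo} identifies $L$ as the number of clusters of $\G_n$ and locates each source to within $2\gamma/N$. The intensities are estimated by
\[
\widehat a_\ell=\frac{\U_n(\GG)(\hx_\ell)}{\Phi_n(\hx_\ell,\hx_\ell)},\qquad |\widehat a_\ell-a_\ell|\le\frac{5\varepsilon}{A_2}.
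\]
With exact data and $S\ge6$, this error is $O(n^{-6})$ in every dimension.

For an exponential sum $f(\x)=\sum_\ell\lambda_\ell\exp(2\x_\ell\cdot\x)$, apply the theorem to $\GG(\x)=e^{-|\x|^2}f(\x)$, whose coefficients are $a_\ell=\lambda_\ell e^{|\x_\ell|^2}$. The function $e^{-|\x|^2}$ is bounded by $1$ and is $1$-Lipschitz, so $\widehat a_\ell e^{-|\hx_\ell|^2}$ is within $5\varepsilon/A_2+2\gamma|a_\ell|/N$ of $\lambda_\ell$. Uses of these two models in microscopy, astronomy, spectroscopy and isotope separation are discussed in \cite[Section~5]{CM}.

\end{document}
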